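\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\title{Existence and Statistical Inference for Quasi-Infinitely Divisible Distributions with Bounded Jumps}
\author{Claude}
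\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-infinitely divisible (QID) distribution is described by a L\'evy--Khintchine formula with a signed jump measure, and it is an old problem to decide which signed measures can occur. We solve this problem for all measures with bounded support: $\nu$ is the quasi-L\'evy measure of a distribution if and only if $y^{-2}\int e^{tx}(1-\cos xy)\,\nu(dx)$ is bounded from below in $(t,y)$. The infimum determines the smallest Gaussian variance compatible with $\lambda\nu$, up to a term of order $\log\lambda$. In general, neither this term nor the boundedness of the support can be removed. We then compare the estimation of the spectral measure for QID and for infinitely divisible laws, under the same bounds on the jumps and on the variance. For the Fourier loss with weight $e^{-|u|^\beta}$, the minimax error over the QID class is infinite when $\beta<1/2$. When $1/2<\beta<1$, we find its exact logarithmic asymptotics and show that allowing signs squares the required sample size.
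\end{abstract}

\section{Introduction}
A distribution on the real line is quasi-infinitely divisible (QID) if its characteristic function is a ratio of two infinitely divisible (ID) characteristic functions. Equivalently,
\begin{equation}\label{LK}
\phi(u)=\exp\Bigl\{\i\gamma u-\frac12\sigma^2u^2+\int_{\R\setminus\{0\}}\bigl(e^{\i ux}-1-\i ux1_{[-1,1]}(x)\bigr)\nu(dx)\Bigr\},
\end{equation}
where $\gamma\in\R$, $\sigma^2\ge0$, and $\nu=\nu_+-\nu_-$ is a difference of two mutually singular L\'evy measures. Following Lindner, Pan and Sato~\cite{LPS}, we call any such difference a measure of quasi-L\'evy type. It is a \emph{quasi-L\'evy measure} if \eqref{LK} is a characteristic function for some $\sigma^2$.

The classical L\'evy--Khintchine theorem has two halves: every ID law has a triplet, and every triplet defines a law. Most work on QID distributions concerns the first half. For example, criteria for the existence of a triplet are known for laws on the integers~\cite{LPS}, for discrete laws (Alexeev and Khartov~\cite{AK}), and for their mixtures with absolutely continuous laws (Berger and Kutlu~\cite{BK}).

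The second half fails for signed measures. Lindner, Pan and Sato~\cite[Section~1]{LPS} describe the question of which signed triplets define a distribution as difficult, trace it back to Cuppens, and leave it open. They give necessary conditions, which come from the inequality $|\phi|\le1$ and from the theory of Linnik's class $I_0$. The closest positive results are classical. L\'evy~\cite{Levy} and Hayman~\cite{Hayman} studied the signs of the Taylor coefficients of $e^p$ for a real polynomial $p$, which corresponds to finitely many integer jumps. Linnik used the saddle point method to construct laws with a Gaussian part and a small negative part, for special configurations of jumps (see Linnik and Ostrovskii~\cite{LO} and Cuppens~\cite{Cuppens}).

The question is also a statistical one. Panov and Ryabchenko~\cite{PR} extended the spectral estimators for L\'evy processes (Belomestny and Rei{\ss}~\cite{BR}) to QID triplets, a model whose parameter space has not been described. Their risk bounds require a priori bounds on the signed measure, and so do the bounds for the quasi-L\'evy measure in their later paper~\cite{PR2}. They also contrast polynomial rates on some QID subclasses with logarithmic rates for ID laws. These polynomial rates come from the decay of the Fourier transform of the jump density, which can be assumed for ID laws as well. It therefore remains to compare the two classes under equal assumptions.\newline

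\textit{Contribution.} We address both problems for bounded jumps.
\begin{enumerate}
\item We characterise the quasi-L\'evy measures with bounded support (Theorem~\ref{thm1}). No regularity is assumed: the measure may be infinite or singular, and it may change sign infinitely often, even at the ends of its support. For any prescribed $\sigma>0$, we also characterise the jumps that can be subtracted, with small intensity, from an ID law (Theorem~\ref{thm2}).
\item We find the minimax error for the spectral measure over \emph{all} QID laws with given bounds on the jumps and on the variance, and compare it with the ID case (Theorem~\ref{thm4}). The QID problem is strictly harder. The lower bounds rest on a uniform existence result (Theorem~\ref{thm3}).
\end{enumerate}

Our criterion is the classical ridge inequality, so the content of Theorem~\ref{thm1} is its sufficiency. The main new step is Lemma~\ref{lem4}. It shows that, after a strong exponential tilt, the ridge inequality forces a signed measure to obey the same differential inequality as a positive one. Near the saddle point we use a reflection argument of Michelen and Sahasrabudhe~\cite{MS}, in the form given by Eremenko and Fryntov~\cite{EF}.\newline

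\textit{Structure.} Section~\ref{sec2} contains the existence theorems and examples. Section~\ref{sec3} describes the estimator, and Section~\ref{sec4} gives the minimax rates. All proofs that are not part of an example are in Section~\ref{sec5}.

\section{QID distributions with bounded jumps}\label{sec2}
\subsection{Spectral representation and the ridge inequality}\label{sec21}
We call a pair $(\sigma^2,\nu)$ \emph{admissible} if \eqref{LK} is a characteristic function. The shift $\gamma$ plays no role here. By convolution with normal laws and the continuity theorem, the admissible values of $\sigma^2$ form a half-line $[\sigma_*^2(\nu),\infty)$. We put $\sigma_*^2(\nu)=\infty$ if there are none.

If $\nu$ has bounded support, we may rescale so that $\supp\nu\subset[-1,1]$. The pair is then encoded by the spectral measure $\zeta=\sigma^2\delta_0+x^2\nu(dx)$. It belongs to the space $\M$ of finite signed measures on $[-1,1]$. For $\zeta\in\M$, $z\in\C$ and $t,y\in\R$, define
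\begin{align*}
K(z)&=\int\frac{e^{zx}-1-zx}{x^2}\,\zeta(dx),\qquad v(t)=K''(t)=\int e^{tx}\zeta(dx),\\
D_t(y)&=K(t)-\Re K(t+\i y)=\int e^{tx}\,\frac{1-\cos xy}{x^2}\,\zeta(dx).
\end{align*}
The integrands are extended to $x=0$ by continuity, and a superscript indicates the measure when necessary. Thus $\zeta$ is admissible if $e^{K(\i u)}$ is a characteristic function.

\begin{defi}
A measure $\zeta\in\M$ is a ridge measure if $D_t(y)\ge0$ for all $t,y\in\R$.
\end{defi}

Ridge measures form a convex cone, and they satisfy $v(t)=D_t''(0)\ge0$. Every admissible measure is a ridge measure. Indeed, if the characteristic function of $X$ extends to an entire function, then $X$ has all exponential moments \cite[Chapter~II]{LO}. Hence $\E e^{zX}=e^{K(z)}$, and $|\E e^{(t+\i y)X}|\le\E e^{tX}$ gives the claim. In this case $X$ has mean zero and variance $\zeta(\R)$.

\subsection{Existence theorems}
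For a measure $\nu$ of quasi-L\'evy type with bounded support, put
\begin{equation}\label{a}
a(\nu)=\sup_{t\in\R,\ y\ne0}\ \frac{2}{y^2}\int e^{tx}(\cos xy-1)\,\nu(dx).
\end{equation}
Letting $y\to\infty$ shows that $a(\nu)\in[0,\infty]$. Our main result is the following.

\begin{thm}\label{thm1}
Let $\nu$ be a measure of quasi-L\'evy type supported in $[-R,R]$. Then $\nu$ is the quasi-L\'evy measure of a distribution if and only if $a(\nu)<\infty$. In this case there is a constant $C(\nu)<\infty$ such that, for all $\lambda>0$,
\begin{equation}\label{main}
\lambda a(\nu)\le\sigma_*^2(\lambda\nu)\le\lambda a(\nu)+4R^2\log(1+\lambda)+C(\nu).
\end{equation}
\end{thm}

\begin{remark}
The number $a(\nu)$ is an exact threshold. If $\sigma^2>a(\nu)$, then $(\lambda\sigma^2,\lambda\nu)$ is admissible for all large real $\lambda$. If $\sigma^2<a(\nu)$, it is admissible for no $\lambda>0$. Hence the ridge measures are precisely the limits, in total variation, of positive multiples of admissible measures in $\M$. Theorem~\ref{thm1} does not give the exact value of $\sigma_*^2(\nu)$ for a fixed $\nu$. In particular, it does not decide whether $\sigma=0$ is allowed.
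\end{remark}

In the next theorem the Gaussian variance is prescribed and may be arbitrarily small.

\begin{thm}\label{thm2}
For every $\sigma>0$ there is $\eps(\sigma)>0$ with the following property. If $\zeta_1,\zeta_2\in\M$ are nonnegative, $\zeta_1(\{0\})\ge\sigma^2$, and $\zeta_1-\zeta_2$ is a ridge measure, then $\zeta_1-\eps(\sigma)\zeta_2$ is admissible.

Consequently, for $\sigma>0$ and L\'evy measures $\nu_\pm$ with bounded supports, the pair $(\sigma^2,\nu_+-\eps\nu_-)$ is admissible for some $\eps>0$ if and only if
\[
\sup_{t\in\R,\ y\ne0}\ \frac{\int e^{tx}(1-\cos xy)\,\nu_-(dx)}{y^2+\int e^{tx}(1-\cos xy)\,\nu_+(dx)}<\infty.
\]
\end{thm}

For statistical purposes we need a statement that is uniform in the measure. Let $\omega=\delta_0+1_{[-1,1]}(x)\,dx$, which is the spectral measure of a fixed ID law.

\begin{thm}\label{thm3}
There is an absolute constant $C_0$ such that $\zeta+b\omega$ is admissible for every ridge measure $\zeta\in\M$ and every $b\ge C_0\log(2+\zeta(\R))$.
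\end{thm}

Note that the bound on $b$ does not involve the total variation of $\zeta$.

\subsection{Examples}
For densities with finitely many sign changes, only the signs of the extreme jumps matter, and the support may be unbounded. Let $r_\pm$ and $l_\pm$ be the supremum and the infimum of $\{0\}\cup\supp\nu_\pm$.

\begin{cor}\label{cor1}
Let $\nu$ be a measure of quasi-L\'evy type with density $s$. Suppose that $\R$ is a finite union of intervals on each of which $s\ge0$ or $s\le0$. Then $\nu$ is a quasi-L\'evy measure if and only if
\begin{equation}\label{ends}
(r_-=0\ \text{ or }\ r_-<r_+)\qquad\text{and}\qquad(l_-=0\ \text{ or }\ l_->l_+).
\end{equation}
\end{cor}

\begin{ex}\label{ex1}
Take $s=1_{(1,2)}-10\cdot1_{(0,1)}$, so that $\int x^2s(x)\,dx=-1$. By Corollary~\ref{cor1}, for large $\bar\sigma^2$ there is a law with triplet $(0,\bar\sigma^2,\nu)$. Its variance is $\bar\sigma^2-1$, which is less than its Gaussian variance. So the Gaussian part of a QID law need not be a convolution factor of that law. In general, $\phi(u)e^{\sigma^2u^2/2}$ is a characteristic function exactly when $\bar\sigma^2-\sigma^2\ge\sigma_*^2(\nu)$. This condition has to be added in Example~3 of~\cite{PR} when the contaminating law is not ID.
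\end{ex}

\begin{ex}\label{ex2}
For atoms the criterion becomes arithmetic. Let $\nu=c_1\delta_1+c_2\delta_\eta-c_3\delta_\xi$ with $0<\xi<\eta<1$. For Lebesgue almost all $(\xi,\eta)$ and all $c_1,c_2,c_3>0$, this is a quasi-L\'evy measure if and only if $\xi<\eta/2$.
\end{ex}

The last two examples show that Theorem~\ref{thm1} is sharp in two respects.

\begin{ex}\label{ex3}
The logarithm in \eqref{main} is needed. For $\nu=\sum_\pm(\delta_{\pm3}+2\delta_{\pm2}-\delta_{\pm1})$ we have
\[
\int e^{tx}(1-\cos xy)\,\nu(dx)\ge8\cosh t\,(1+\cos y)^2(1-\cos y),
\]
with equality at $t=0$. Hence $a(\nu)=0$. Let $\phi$ be a characteristic function with pair $(\sigma^2,\lambda\nu)$, $\lambda\ge1$. Both $|\phi|^2$ and $\Lambda(u)=(1-|u|)_+$ are positive definite, so
\[
\int|\phi(u)|^2\Lambda(u-\pi)\,du\le\int|\phi(u)|^2\Lambda(u)\,du.
\]
The left side is at least $c\,e^{-(\pi+1)^2\sigma^2}\lambda^{-1/4}$, and the right side is at most $C\lambda^{-1/2}$. Thus $\sigma_*^2(\lambda\nu)$ is of exact order $\log\lambda$ as $\lambda\to\infty$.
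\end{ex}

\begin{ex}\label{ex4}
The boundedness of the support is needed. There is a signed measure $\nu$ on the positive integers such that $|\nu|$ has all exponential moments and \eqref{a} equals zero, but $\nu$ is not a quasi-L\'evy measure.
\end{ex}

\section{Estimation procedure}\label{sec3}
Let $\Q(V)$ be the class of all QID laws with $\supp\nu\subset[-1,1]$ and variance at most $V$. Let $\I(V)$ be the subclass of ID laws. From independent observations $X_1,\dots,X_n$ we estimate the spectral measure through its Fourier transform
\[
\F[\zeta](u)=\int e^{\i ux}\zeta(dx)=K''(\i u)=-(\log\phi)''(u).
\]
As in the deconvolution of compactly supported densities (Meister~\cite{Meister}), the bounded support allows us to extrapolate from low frequencies. Put
\[
\ell_n=\frac{\log n}{\log\log n},\qquad M=\lfloor\ell_n\rfloor,
\]
and fix $\eps\in(0,1)$, $U\ge1$ and an integer $N\le M$.
\begin{enumerate}
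\item Compute $\phi_n(u)=n^{-1}\sum_{k=1}^ne^{\i uX_k}$. Let $p_n$ be the polynomial of degree at most $M$ that interpolates $(\phi_n'/\phi_n)^2-\phi_n''/\phi_n$ at the nodes $U(2l/M-1)$, $l=0,\dots,M$. If $\phi_n$ vanishes at a node, put $p_n=0$.
\item Estimate the moments $m_j=\int x^j\zeta(dx)$ by $m_{n,j}=\i^{-j}p_n^{(j)}(0)$, $j=0,\dots,N$.
\item Let $e^{\i ux}=\sum_{j\ge0}\alpha_j(u)T_j(x)$ be the expansion in Chebyshev polynomials on $[-1,1]$. For $|u|\le(1-\eps)N$, define $\psi_n(u)$ by replacing each power $x^j$ with $m_{n,j}$ in the polynomial $\sum_{j\le N}\alpha_j(u)T_j(x)$. For all other $u$, put $\psi_n(u)=0$.
\end{enumerate}
We use the parameters
\begin{equation}\label{tuning}
\begin{aligned}
U&=\sqrt{\log n}/\log\log n,&N&=\lfloor(1-\eps)\ell_n\rfloor&&\text{on }\I(V),\\
U&=1,&N&=\lfloor(1-\eps)\ell_n/2\rfloor&&\text{on }\Q(V).
\end{aligned}
\end{equation}

\section{Convergence analysis}\label{sec4}
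Neumann and Rei{\ss}~\cite{NR} measure the error in $\F[\zeta]$ by a supremum norm with a polynomial weight. It turns out that on $\Q(V)$ the weight must decay much faster. For $\beta\in(0,1)$ let
\[
\|\psi\|_\beta=\sup_{u\in\R}e^{-|u|^\beta}|\psi(u)|.
\]
For a class $\mathcal P$, the minimax error $r_n(\mathcal P)$ is the infimum of all $r>0$ for which some estimator $\widehat\psi$ satisfies
\[
\sup_{\mathcal P}\P\bigl\{\|\widehat\psi-\F[\zeta]\|_\beta>r\bigr\}\le1/4.
\]

\begin{thm}\label{thm4}
There is an absolute constant $V_0$ such that the following statements hold for every $V\ge V_0$.
\begin{enumerate}
\item[(i)] If $0<\beta<1$, then $r_n(\I(V))=\exp\{-(1+o(1))\,\ell_n^\beta\}$.
\item[(ii)] If $1/2<\beta<1$, then $r_n(\Q(V))=\exp\{-(1+o(1))(\ell_n/2)^\beta\}$.
\item[(iii)] If $0<\beta<1/2$, then $r_n(\Q(V))=\infty$ for every $n$.
\end{enumerate}
The estimator $\psi_n$ with parameters \eqref{tuning} attains the exponents in (i) and (ii) up to the factor $(1-\eps)^{2\beta}$.
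\end{thm}

\begin{remark}
Since $\ell_{n^2}/2\sim\ell_n$, the accuracy that $n$ observations give on $\I(V)$ requires $n^{2+o(1)}$ observations on $\Q(V)$. By (iii), the minimax error on $\Q(V)$ is infinite for every polynomial weight, although all exponential moments of the centred laws are bounded on this class. On the other hand, (ii) assumes no bound on the total variation of $\zeta$. The existence of the distribution alone controls the growth of $\F[\zeta]$, see Lemma~\ref{lem1}(iii). We do not treat the case $\beta=1/2$.
\end{remark}

\section{Proofs}\label{sec5}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Auxiliary lemmas}
For $\zeta\in\M$ put
\[
\Phi_t(y)=\exp\{K(t+\i y)-K(t)-\i yK'(t)\},\qquad\text{so that}\quad|\Phi_t|=e^{-D_t}.
\]

\begin{lem}\label{lem1}
Let $\zeta\in\M$ be a ridge measure with $\zeta(\R)\le V$. Then, for all real $t$ and $u$,
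\begin{enumerate}
\item[(i)] $|K(t+\i y)-K(t)-\i yK'(t)+v(t)y^2/2|\le v(t)|y|^3/2$ for $|y|\le1$;
\item[(ii)] $v(t)\le Ve^{|t|}$ and $0\le K(t)\le Ve^{|t|}$;
\item[(iii)] $|K''(\i u)|\le CVe^{3\sqrt{|u|}}$ with an absolute constant $C$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with the reflection argument of \cite{MS} and \cite[Lemma~1]{EF}. Fix $h\in(0,\pi)$ and consider the harmonic function
\[
\Re K(t+\i y)-\Re K(t+\i(2h-y)),\qquad t\in\R,\quad 0\le y\le h.
\]
It equals $D_t(2h)\ge0$ for $y=0$ and vanishes for $y=h$. Its modulus is $O((1+t^2)e^{|t|})$, and $\pi/h>1$. By the Phragm\'en--Lindel\"of principle it is nonnegative in the strip. Its $y$-derivative at $y=h$, which equals $-2\Im K'(t+\i h)$, is therefore nonpositive. Hence
\[
\Im K'(z)\ge0\qquad\text{for }0<\Im z<\pi.
\]

Next we recall Rogosinski's inequality. If $F(w)=\sum a_kw^k$ has real coefficients and $\Im F\ge0$ in the upper half of the unit disc, then $|a_k|\le ka_1$ for $k\ge1$. This follows from $a_kr^k=\frac2\pi\int_0^\pi\Im F(re^{\i\theta})\sin k\theta\,d\theta$ and $|\sin k\theta|\le k\sin\theta$.

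(i) The choice $F(w)=K'(t+\pi w)$ gives $|K^{(k+1)}(t)|\le k\,k!\,\pi^{1-k}v(t)$. So the Taylor remainder in (i) is at most $v(t)y^2\sum_{k\ge2}(|y|/\pi)^{k-1}\le v(t)|y|^3/2$.

(ii) For $F(w)=K'\bigl(t+2\log\frac{1+w}{1-w}\bigr)$ we have $a_1=4v(t)$ and $a_2=8v'(t)$. Hence $|v'|\le v$. Both claims follow by integration, since $K(0)=K'(0)=0$.

(iii) Let $d\ge1$. By (ii) and the ridge inequality, $H=Ve^{1+d}-\Re K$ is nonnegative and harmonic in the strip $|\Re z|<1+d$. Harnack's inequality gives $|K'|=|\nabla H|\le2H/d$ for $|\Re z|\le1$. Integrating along vertical lines from the real axis, we get
\[
|K'(t+\i y)|\le2Ve^{1+d+2|y|/d},\qquad|t|\le1.
\]
Take $d=1+\sqrt{2|y|}$ and apply Cauchy's estimate on the unit circle around $\i u$.
\end{proof}

Part (i) implies
\begin{equation}\label{central}
\bigl|\Phi_t(y)-e^{-v(t)y^2/2}\bigr|\le\tfrac12v(t)|y|^3e^{-v(t)y^2/4},\qquad|y|\le1/2.
\end{equation}

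\begin{lem}\label{lem2}
Let $\zeta\in\M$, and let $\zeta-\tau\delta_0$ be a ridge measure for some $\tau>0$.
\begin{enumerate}
\item[(i)] If $\int\Phi_t(y)\,dy\ge0$ for all $t$, then $\zeta$ is admissible. For every $t$, the density of the law is given by
\begin{equation}\label{inv}
f(x)=\frac1{2\pi}\int_\R e^{K(t+\i y)-(t+\i y)x}\,dy.
\end{equation}
\item[(ii)] If $\tau\ge600$ and
\begin{equation}\label{far}
\sqrt{v(t)}\int_{|y|>1/2}e^{-D_t(y)}dy\le1\qquad\text{for all }t,
\end{equation}
then $\int\Phi_t(y)\,dy\ge v(t)^{-1/2}$ for all $t$, and so $\zeta$ is admissible.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $|e^{K(t+\i y)}|\le e^{K(t)-\tau y^2/2}$. By Cauchy's theorem, the integral \eqref{inv} does not depend on $t$. It is real, and the choices $t=\pm1$ show that $|f(x)|\le Ce^{-|x|}$. Thus $f$ has Fourier transform $e^{K(\i u)}$ and integral one. Since $v\ge\tau$, every real $x$ equals $K'(t)$ for some $t$. For this $t$,
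\[
f(x)=\frac{1}{2\pi}e^{K(t)-tx}\int\Phi_t(y)\,dy\ge0.
\]

(ii) Write $v=v(t)\ge600$. The right side of \eqref{central} has integral $8/v$ over $\R$, and $\int_{|y|>1/2}e^{-vy^2/2}dy\le4/v$. Hence
\[
\int_{|y|\le1/2}\Phi_t(y)\,dy\ge\sqrt{2\pi/v}-12/v\ge2/\sqrt v.
\]
By \eqref{far}, the rest of the integral has modulus at most $1/\sqrt v$.
\end{proof}

The difficulty in \eqref{far} is that $v(t)$ can grow exponentially, while $D_t$ can return to zero away from the origin. We have to show that the resulting peaks of $e^{-D_t}$ have width $O(v(t)^{-1/2})$. The next lemma reduces this to a differential inequality.

\begin{lem}\label{lem3}
Let $I$ be an interval of length at most one, and let $h\in C^2(I)$ satisfy $h\ge0$ and $h''+h\ge w$ for a constant $w\ge0$. Then $\int_Ie^{-h(y)}dy\le C(1+w)^{-1/2}$ with an absolute constant $C$.
\end{lem}

\begin{proof}
We may assume $w\ge1$. If $y\pm d\in I$ with $d\ge0$, then
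\[
h(y+d)+h(y-d)-2h(y)\cos d=\int_{-d}^d\sin(d-|s|)\,(h''+h)(y+s)\,ds\ge\tfrac23wd^2.
\]
Since $h(y)\cos d\ge0$, the set $\{h\le q\}$ has diameter at most $2\sqrt{3q/w}$. Integrate this bound against $e^{-q}dq$ over $q>0$.
\end{proof}

For a nonnegative $\zeta\in\M$ we have
\begin{equation}\label{pos}
D_t''(y)+D_t(y)=\int e^{tx}\Bigl(\cos xy+\frac{1-\cos xy}{x^2}\Bigr)\zeta(dx)\ge v(t).
\end{equation}
For a signed measure, the cancellation in $v(t)$ could in principle be severe. We now show that a ridge measure still satisfies \eqref{pos}, up to a factor of two, in the range that we need.

\begin{lem}\label{lem4}
Let $\zeta\in\M$ be a ridge measure with $B=\max\supp\zeta>0$. Then, for all sufficiently large $t$,
\[
D_t''(y)+D_t(y)\ge v(t)/2,\qquad|y|\le t.
\]
\end{lem}

\begin{proof}
The constants may depend on $\zeta$, and all limits are taken as $t\to\infty$. Put $\delta=B/250$, $Y=e^{2\delta t}$, and
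\[
g(y)=\int_{(B-10\delta,B]}e^{(t+\i y)x}\nu(dx),\qquad m=g(0),
\]
where $\nu=x^{-2}\zeta$. Then $|g|\le Ce^{Bt}$, and
\begin{equation}\label{split}
D_t=m-\Re g+E,\qquad|E(y)|\le Ce^{(B-10\delta)t}y^2,\quad|E''(y)|\le Ce^{(B-10\delta)t}.
\end{equation}

\textbf{1.} We first bound the size of $g$ from below. Since $B\in\supp\nu$, there is a smooth function $\chi$ supported in $(B-\delta,B+\delta)$ with $\int\chi\,d\nu\ne0$. Let $\widehat\chi_t(y)=\int\chi(x)e^{-(t+\i y)x}dx$. For $t\ge1$, two integrations by parts give $|\widehat\chi_t(y)|\le Ct^2e^{-(B-\delta)t}/(1+y^2)$. By Fourier inversion,
\[
\Bigl|\int\chi\,d\nu\Bigr|=\frac1{2\pi}\Bigl|\int\widehat\chi_t(y)g(y)\,dy\Bigr|\le Ct^2e^{-(B-\delta)t}\Bigl(\max_{|y|\le Y}|g(y)|+\frac{e^{Bt}}Y\Bigr).
\]
The last summand contributes $O(t^2e^{-\delta t})$. So $\max_{|y|\le Y}|g(y)|\ge e^{(B-2\delta)t}$ for large $t$. Define
\[
S(y)=\Bigl(\frac{\sin(y/Y)}{y/Y}\Bigr)^2,\qquad G=gS,\qquad H=\max_\R|G|.
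\]
We have shown that $H\ge c\,e^{(B-2\delta)t}$.

\textbf{2.} Next we show that $m$ is comparable with $H$. The ridge inequality and \eqref{split} give $\Re g\le m+E$. Since $0\le S\le1$ and $y^2S(y)\le Y^2$,
\begin{equation}\label{oneside}
\sup_\R\Re G\le m_++Ce^{(B-6\delta)t}=m_++o(H).
\end{equation}
Write $G(y)=e^{\i By}A(y)$. The function $A$ is the Fourier transform of a finite signed measure on $[-10\delta-2/Y,2/Y]$. For large $t$ this interval lies in $[-11\delta,11\delta]$, and Bernstein's inequality yields
\begin{equation}\label{bern}
|A'|\le11\delta H,\qquad|A''|\le(11\delta)^2H.
\end{equation}
Choose $y_0$ with $|A(y_0)|=H$. Then choose $y_1$ with $|y_1-y_0|\le\pi/B$ and $e^{\i By_1}A(y_0)=H$. By \eqref{bern},
\[
\Re G(y_1)\ge(1-11\pi/250)H>0.86H.
\]
Together with \eqref{oneside}, this gives $m\ge0.8H$ for large $t$.

\textbf{3.} Again by \eqref{bern},
\[
|G''+B^2G|=|2\i BA'+A''|\le0.09B^2H.
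\]
Uniformly on $|y|\le t$, the function $1/S$ tends to one and its first two derivatives tend to zero. Also $G$, $G'$ and $G''$ are $O(H)$. On this interval we therefore have $g''+B^2g=G''+B^2G+o(H)$, while $E''+B^2E=o(H)$. It follows from \eqref{split} that, for large $t$,
\[
|D_t''(y)+B^2D_t(y)-B^2m|\le0.1B^2H\le B^2m/8,\qquad|y|\le t.
\]
At $y=0$ this gives $v(t)\le9B^2m/8$. Since $D_t\ge0$ and $B\le1$, we conclude that $D_t''+D_t\ge7B^2m/8\ge v(t)/2$ on $[-t,t]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
By scaling, let $R=1$. The measure $\sigma^2\delta_0+\lambda x^2\nu$ is a ridge measure if and only if $\sigma^2\ge\lambda a(\nu)$. By Section~\ref{sec21}, this proves the necessity and the lower bound in \eqref{main}.

Now assume $a(\nu)<\infty$, and let $v$ and $D_t$ refer to the ridge measure $\zeta=a(\nu)\delta_0+x^2\nu$. If $\supp\zeta$ does not meet $(0,\infty)$, then $v$ is bounded on $[0,\infty)$. Otherwise Lemma~\ref{lem4} applies. The same holds for the reflected measure. Hence there is a constant $v_0$ such that every real $t$ falls into one of two cases:
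\begin{enumerate}
\item[(a)] $v(t)\le v_0$;
\item[(b)] $|t|\ge1$, and $D_t''+D_t\ge v(t)/2$ on $[-|t|,|t|]$.
\end{enumerate}
Put $\tau=4\log(1+\lambda)+\tau_1$ with $\tau_1\ge600$. We apply Lemma~\ref{lem2}(ii) to $\lambda\zeta+\tau\delta_0$. It suffices to show that
\[
J=\sqrt{\lambda v(t)+\tau}\int_{|y|>1/2}e^{-\lambda D_t(y)-\tau y^2/2}\,dy
\]
tends to zero as $\tau_1\to\infty$, uniformly in $t$ and $\lambda$.

In case (a) we use only $D_t\ge0$:
\[
J\le\sqrt{(1+\lambda)(v_0+\tau)}\ \frac4\tau e^{-\tau/8}\le Ce^{-\tau_1/8}.
\]

In case (b), cut the set $1/2<|y|\le|t|$ at the half-integers. On each piece apply Lemma~\ref{lem3} to $\lambda D_t$, with $w=\lambda v(t)/2$. This set contributes to $J$ at most
\[
C\sqrt{\frac{\lambda v(t)+\tau}{\lambda v(t)+1}}\ \sum_{j\ge0}e^{-\tau(j+1/2)^2/2}\le C\sqrt\tau\,e^{-\tau/8}.
\]
Since $v(t)\le Ce^{|t|}$ and $|t|\ge1$, the set $|y|>|t|$ contributes at most
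\[
C\sqrt{(1+\lambda)\tau}\ e^{|t|/2}\,\tau^{-1}e^{-\tau t^2/2}\le C\sqrt{1+\lambda}\ e^{-\tau/2}\le Ce^{-\tau_1/2}.
\]
All constants depend on $\nu$ only. So $J\le1$ for a suitable $\tau_1=C(\nu)$, and the pair $(\lambda a(\nu)+\tau,\lambda\nu)$ is admissible. \qed

\subsection{Proof of Theorem~\ref{thm2}}
\textbf{1.} We first show that there is an absolute constant $A$ with the following property. If $W$ is a centred ID variable with spectral measure in $\M$ and variance $w$, then
\begin{equation}\label{ball}
\P\{|W|\le A\}\ge\tfrac12(1+w)^{-1/2}.
\end{equation}
By \eqref{central} at $t=0$ and Esseen's smoothing inequality \cite[Section~XVI.3]{Feller}, the Kolmogorov distance between $W$ and $N(0,w)$ is at most $C_1/\sqrt w$, with an absolute constant $C_1$. Take $A=4(2C_1+1)$. If $w\ge A^2/2$, the normal probability of $[-A,A]$ is at least $A/(4\sqrt w)$, so $\P\{|W|\le A\}\ge1/\sqrt w$. If $w<A^2/2$, then \eqref{ball} follows from Chebyshev's inequality.

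\textbf{2.} Let $0<\eps\le1/8$ and $\zeta=\zeta_1-\eps\zeta_2=(1-\eps)\zeta_1+\eps(\zeta_1-\zeta_2)$. Then $\zeta-(\sigma^2/2)\delta_0$ is a ridge measure, so Lemma~\ref{lem2}(i) is available. Fix $t$, and write $\Phi_j$, $D_j$, $v_j$ for $\Phi_t$, $D_t$, $v(t)$ computed for $\zeta_j$. By assumption $D_2\le D_1$, hence $v_2\le v_1$. Also $v_1\ge\sigma^2$. Defining powers through the exponents, we have
\[
\Phi_t^\zeta=\Phi_1\Phi_2^{-\eps}=\Psi\,e^{2\eps D_2},\qquad\text{where}\quad\Psi=\Phi_1\overline{\Phi_2^{\eps}}.
\]
The function $\Phi_j$ is the characteristic function of the centred ID law with spectral measure $e^{tx}\zeta_j(dx)$. So $\Psi$ is the characteristic function of an independent sum $N(0,\sigma^2)+W$, with $W$ as in Step~1 and $w\le2v_1$. The integral of $\Psi$ is $2\pi$ times the density of this sum at zero. By \eqref{ball},
\[
\int\Psi(y)\,dy\ge c(\sigma)\,v_1^{-1/2}.
\]
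On the other hand,
\[
|\Phi_t^\zeta-\Psi|\le e^{-D_1}(e^{2\eps D_1}-1)\le3\eps\,e^{-D_1/2}\le3\eps\,e^{-D_1/4}e^{-\sigma^2y^2/8}.
\]
By \eqref{pos} and Lemma~\ref{lem3} on unit intervals, the integral of the last expression is at most $\eps\,C(\sigma)v_1^{-1/2}$. For $\eps=\min\{1/8,c(\sigma)/C(\sigma)\}$ we get $\int\Phi_t^\zeta\ge0$ for all $t$, so $\zeta$ is admissible.

For the last statement, rescale the supports into $[-1,1]$. The supremum is finite exactly when $\sigma^2\delta_0+x^2(\nu_+-\eps\nu_-)$ is a ridge measure for some $\eps>0$. This is necessary by Section~\ref{sec21} and sufficient by the first statement. \qed

\subsection{Proof of Theorem~\ref{thm3}}
There is $c_0>0$ such that $\int_{1/2}^1(1-\cos xy)\,dx\ge c_0\min(1,y^2)$. Therefore
\begin{equation}\label{omega}
D_t^\omega(y)\ge y^2/2+c_0e^{|t|/2}\min(1,y^2).
\end{equation}
Let $V=\zeta(\R)\ge0$ and $b\ge\max(600,4/c_0)$. We apply Lemma~\ref{lem2}(ii) to $\zeta+b\omega$ with $\tau=b$. By Lemma~\ref{lem1}(ii) and \eqref{omega}, the left side of \eqref{far} is at most
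\[
\sqrt{V+3b}\ e^{|t|/2}\exp\{-bc_0e^{|t|/2}/4\}\sqrt{2\pi/b}\le\sqrt{2\pi(V+3)}\ e^{-bc_0/4}.
\]
This is at most one if $b\ge C_0\log(2+V)$ and $C_0$ is large enough. Note that we have also obtained the lower bound of Lemma~\ref{lem2}(ii) for $\zeta+b\omega$. \qed

\subsection{Proof of Corollary~\ref{cor1}}
Suppose that \eqref{ends} holds. Then $\nu_-$ has bounded support. Adding a L\'evy measure preserves admissibility, so we may truncate $\nu_+$ to a bounded interval while keeping \eqref{ends}. By symmetry, it suffices to bound the supremum in \eqref{a} over $t\ge0$. This is immediate if $r_-=0$, and also for $t$ in a bounded set.

If $r_->0$, fix $b\in(r_-,r_+)$. Since $\nu_+$ has a density, the Riemann--Lebesgue lemma gives
\[
\int e^{tx}(1-\cos xy)\,\nu_+(dx)\ge c\,e^{bt}\min(1,y^2).
\]
For $t\ge1$ we have $\nu_-((1/t,\infty))\le Ct^2$. Splitting the integral at $x=1/t$, we get
\[
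\int e^{tx}(1-\cos xy)\,\nu_-(dx)\le Cy^2+Ct^2e^{r_-t}\min(1,y^2).
\]
Thus $a(\nu)<\infty$, and Theorem~\ref{thm1} applies.

Conversely, suppose that the first condition in \eqref{ends} fails; the second is symmetric. Since there are finitely many sign changes, $r_+<r_-$. Fix $b\in(r_+,r_-)$. If $X$ has triplet $(\gamma,\sigma^2,\nu)$, take an independent $Y$ with triplet $(0,0,\nu_-)$. Then $Z=X+Y$ has triplet $(\gamma,\sigma^2,\nu_+)$. For $t\ge0$, the formula for exponential moments of ID laws \cite[Theorem~25.17]{Sato} gives
\[
\log\E e^{tZ}\le C(1+t^2)e^{r_+t},\qquad\log\E e^{tY}\ge c\,e^{bt}-C(1+t).
\]
Any random variable satisfies $\log\E e^{tX}\ge-C(1+t)$. For large $t$ this contradicts $\E e^{tZ}=\E e^{tX}\,\E e^{tY}$. \qed

\subsection{Proofs for Examples~\ref{ex2} and~\ref{ex4}}
\textit{Example~\ref{ex2}.} Write $y=2\pi q$ with $q>0$, and let $\|x\|$ be the distance from $x$ to the integers. Then $8\|x\|^2\le1-\cos2\pi x\le2\pi^2\|x\|^2$. Only large positive $t$ can make \eqref{a} infinite.

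Let $\xi<\eta/2$, and choose $\kappa>0$ with $(2+\kappa)\xi<\eta$. By the Borel--Cantelli lemma, almost every $\eta$ has the property that, for each $\kappa>0$, $\|k\eta\|\ge ck^{-1-\kappa}$ for all integers $k\ge1$. Rounding $q$ to the nearest integer gives $\|q\|+\|q\eta\|\ge cq^{-1-\kappa}$ for $q\ge1/2$. There are three ranges of $q$.
\begin{itemize}
\item If $q\le1/2$, the atom at one dominates the negative atom for large $t$.
\item If $1/2<q\le e^{\xi t/2}$, the positive atoms contribute at least $c\,e^{(\eta-(1+\kappa)\xi)t}$ to $\int e^{tx}(1-\cos xy)\,\nu(dx)$. For large $t$ this exceeds $2c_3e^{\xi t}$.
\item If $q>e^{\xi t/2}$, the negative atom contributes $O(y^2)$.
\end{itemize}
Hence $a(\nu)<\infty$.

Let $\xi>\eta/2$ with $\eta$ irrational, and take integers $q_j\uparrow\infty$ with $\|q_j\eta\|\le1/q_j$. By Weyl's theorem, $(q_j\xi)$ is equidistributed modulo one for almost every $\xi$, so $\|q_j\xi\|\ge1/4$ infinitely often. For these $j$ and $y=2\pi q_j$,
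\[
\int e^{tx}(\cos xy-1)\,\nu(dx)\ge c_3e^{\xi t}-2\pi^2c_2e^{\eta t}q_j^{-2}.
\]
Choose $t$ so that the second term is half of the first. The right side becomes $c\,q_j^{2\xi/(\eta-\xi)}$, and the exponent exceeds two. Hence $a(\nu)=\infty$. \qed

\medskip
\textit{Example~\ref{ex4}.} Let $p(w)=(w-w^2/4+w^3+w^5)/4$. Define $\nu$ by
\[
Q(w)=\sum_{k\ge1}\nu(\{k\})w^k=\sum_{j\ge2}p\bigl((w/j)^{n_j}\bigr),
\]
where the integers $n_2\ge2$ and $n_{j+1}>5n_j$ are chosen below. The function $Q$ is entire. We have
\[
1-\cos2\theta\le4(1-\cos\theta),\qquad1-\cos2\theta\le2(1-\cos3\theta)+2(1-\cos5\theta).
\]
Using the first inequality for $r\le1$ and the second for $r\ge1$, we get $\Re p(re^{\i\theta})\le p(r)$ for all $r>0$. Hence \eqref{a} equals zero.

Write $e^{Q(w)}=\sum e_kw^k$. The sum $\sum|e_k|$ is bounded by an absolute constant. Up to a shift and a positive factor, \eqref{LK} is the Fourier transform of the signed measure $\mu_\sigma=N(0,\sigma^2)*\sum e_k\delta_k$.

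Suppose that $n_2,\dots,n_{j-1}$ are fixed, and let $F(w)=\sum f_kw^k$ be the exponential of the sum of the corresponding terms of $Q$. Put $n=n_j$, and $f_k=0$ for $k<0$. Since $e^{p(w)}=1+w/4-w^2/32+O(w^3)$,
\[
e_k=f_k+\tfrac14j^{-n}f_{k-n}-\tfrac1{32}j^{-2n}f_{k-2n},\qquad k<3n.
\]
As $n\to\infty$, both $\sum_{k\ge n/4}|f_k|$ and $\P\{|N(0,j^2)|\ge n/4\}$ decay faster than any exponential. Therefore
\[
\mu_\sigma([3n/2,5n/2])=-\bigl(F(1)/32+o(1)\bigr)j^{-2n},
\]
uniformly in $\sigma\le j$ and in the choice of the later terms. Since $F(1)>0$, we can choose $n_j$ so that this mass is negative for all $\sigma\le j$. Doing so for every $j$, we find that no $\mu_\sigma$ is nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm4}: upper bounds}
The estimator is shift invariant, so we may assume that the mean is zero. All bounds below are uniform over the class.

\textbf{1.} The Cauchy transform $\int(w-x)^{-1}\zeta(dx)$ equals $\int_0^\infty e^{-tw}v(t)\,dt$ for $\Re w>1$, and $-\i\int_0^\infty e^{\i uw}K''(-\i u)\,du$ for $\Im w>0$. Similar formulas hold for $\Re w<-1$ and for $\Im w<0$. By Lemma~\ref{lem1}(ii) and (iii), it is bounded on every compact subset of $\C\setminus[-1,1]$, uniformly over $\Q(V)$. We apply Cauchy's formula on the circle $|w|=2$ and on the ellipse with semi-axes $\cosh\theta$ and $\sinh\theta$. This gives, for every $\theta>0$,
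\begin{equation}\label{mom}
|m_j|\le C2^j,\qquad\Bigl|\int T_j\,d\zeta\Bigr|\le C_\theta e^{\theta j}.
\end{equation}
The same ellipse gives the standard bound $|\alpha_j(u)|\le2\exp\{|u|\sinh\theta-j\theta\}$. Fix $\theta$ with $(1-\eps)\sinh\theta\le(1-\eps/2)\theta$, and use \eqref{mom} with $\eps\theta/4$ in place of $\theta$. We obtain
\begin{equation}\label{bias}
\Bigl|\F[\zeta](u)-\sum_{j\le N}\alpha_j(u)\int T_j\,d\zeta\Bigr|\le Ce^{-cN},\qquad|u|\le(1-\eps)N.
\end{equation}

\textbf{2.} In both cases of \eqref{tuning}, $|\phi|\ge n^{-o(1)}$ on $[-U,U]$. On $\I(V)$ this follows from $|\phi(u)|\ge e^{-Vu^2/2}$, and on $\Q(V)$ from Lemma~\ref{lem1}(i). Moreover, $\E X_1^4=m_2+3m_0^2\le C$. By Chebyshev's inequality, with probability $1-O(1/M)$ we have $|\phi_n^{(k)}-\phi^{(k)}|\le M/\sqrt n$ at all nodes, for $k=0,1,2$. We work on this event. Then $|p_n-\F[\zeta]|\le n^{-1/2+o(1)}$ at the nodes.

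Let $p$ be the Taylor polynomial of $\F[\zeta]$ of degree $M$ at zero. By \eqref{mom}, on $[-U,U]$ we have
\[
|p-\F[\zeta]|\le C(2eU/M)^M\le n^{-1/2+o(1)}.
\]
For $M+1$ equidistant nodes in $[-1,1]$, the absolute values of the coefficients of all Lagrange basis polynomials sum to at most $(2e)^M=n^{o(1)}$. So the coefficients of $s\mapsto(p_n-p)(Us)$ are at most $n^{-1/2+o(1)}$. In both cases of \eqref{tuning} this gives
\[
\max_{j\le N}|m_{n,j}-m_j|\le(N/U)^Nn^{-1/2+o(1)}=n^{-\eps/2+o(1)}.
\]

\textbf{3.} We have $|\alpha_j|\le2$, and the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Combining Step~2 with \eqref{bias}, we get
\[
\|\psi_n-\F[\zeta]\|_\beta\le n^{-\eps/2+o(1)}+Ce^{-cN}+\sup_{|u|>(1-\eps)N}e^{-|u|^\beta}|\F[\zeta](u)|.
\]
The last term is at most $\exp\{-(1+o(1))((1-\eps)N)^\beta\}$. On $\I(V)$ this follows from $|\F[\zeta]|\le V$. On $\Q(V)$ it follows from Lemma~\ref{lem1}(iii) and $\beta>1/2$. The first two terms are smaller than this bound, because $\beta<1$. Since $\eps$ is arbitrary, the upper bounds in (i) and (ii) follow. \qed

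\subsection{Proof of Theorem~\ref{thm4}: lower bounds}
We use Le Cam's two-point method. Suppose that two laws in $\mathcal P$ have $n$-fold products at total variation distance less than $1/2$. Then their spectral measures satisfy $r_n(\mathcal P)\ge\frac12\|\F[\zeta_1]-\F[\zeta_0]\|_\beta$.

\textbf{1.} We first construct QID laws with bounded variance whose characteristic functions decay much faster than a Gaussian one on a long interval. For a positive multiple $k$ of $4$ and $0<h\le1/(8k)$, put
\[
\Pi(z)=-\Bigl(\frac{\sinh hz}{hk^2}\Bigr)^k.
\]
This is a real exponential polynomial with frequencies in $[-1/8,1/8]$, and $\Pi(0)=\Pi'(0)=\Pi''(0)=0$. Hence $\Pi=K^\rho$ for a measure $\rho=\rho_{k,h}\in\M$ with $\rho(\R)=0$.

Let $z=t+\i y$ and $w=\sinh(hz)/h$, so that $|\Re w|\le|t|e^{h|t|}$. If $\Re w^k<0$, then $w$ makes an angle of at least $\pi/(2k)$ with the imaginary axis, and so $|w|\le k|\Re w|$. Using $(x/k)^k\le e^{x/e}$ for $x\ge0$, we get
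\[
\Re\Pi(z)\le(|t|/k)^ke^{|t|/8}\le e^{|t|/2},\qquad|\Pi(z)|\le(|z|/k)^ke^{|z|/8}\le e^{|z|/2}.
\]
These bounds give $D_t^\rho(y)\ge-2e^{|t|/2}$. By Cauchy's estimate, they also give $|\Pi''(t+\i y)|\le2e\cdot e^{|t|/2}$ for $|y|\le1$. Therefore
\[
D_t^\rho(y)\ge-3e^{|t|/2}\min(1,y^2).
\]
By \eqref{omega}, $\rho+(3/c_0)\omega$ is a ridge measure, and its total mass is $9/c_0$. Theorem~\ref{thm3} now provides an absolute constant $b\ge1+3/c_0$ such that $\rho+b\omega$ and $\rho+(b+1)\omega$ are admissible and satisfy the lower bound of Lemma~\ref{lem2}(ii). Moreover,
\begin{equation}\label{Dc}
D_t^{\rho+b\omega}(y)\ge y^2/2+\max\{0,D_t^\rho(y)\}.
\end{equation}
The same statements hold for $\rho=0$. Put $V_0=3(b+1)$.

\textbf{2.} We prove (iii). Let $u_k=ek^2$. As $h\to0$, $|\Pi''(\i u_k)|$ tends to $(k-1)k^{-3}e^{k-2}$. For large $k$, choose $h_k$ so that $|\Pi''(\i u_k)|\ge e^{k/2}$, and write $\rho_k=\rho_{k,h_k}$. For $\beta<1/2$,
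\[
\|\F[\rho_k]\|_\beta\ge\exp\{k/2-e^\beta k^{2\beta}\}\to\infty.
\]
At the same time, $-(|u|/k^2)^k\le\Pi(\i u)\le0$ for real $u$. By dominated convergence in \eqref{inv} with $t=0$, the densities for $\rho_k+b\omega$ converge to the density for $b\omega$. By Scheff\'e's lemma the laws converge in total variation. All of them belong to $\Q(V_0)$, so $r_n(\Q(V))=\infty$ for every $n$.

\textbf{3.} For (i) and (ii) we match moments by means of an orthogonal polynomial, a device familiar from mixture models (see, e.g., Wu and Yang~\cite{WY}). Let $L_N$ be the Legendre polynomial of a large degree $N$, so that $|L_N|\le1$ on $[-1,1]$. For (i), take $\rho=0$ and $k=2$. For (ii), fix a multiple $k$ of $4$ and take $\rho=\rho_{k,h}$ with $h=N^{-2}$. Define
\[
\zeta_0=\rho+(b+1)\omega,\qquad\zeta_1=\zeta_0+L_N(x)1_{[-1,1]}(x)\,dx.
\]
Each of these measures is $\rho+b\omega$ plus a nonnegative measure. So both are admissible with variance $V_0$, and both laws are ID in case (i). Denote their exponents by $K_0,K_1$ and their densities by $f_0,f_1$.

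We have $\int_{-1}^1e^{\i ux}L_N(x)\,dx=\i^N\sqrt{2\pi/u}\,J_{N+1/2}(u)$, and the Bessel function satisfies $J_s(s)\sim cs^{-1/3}$ as $s\to\infty$ (see~\cite{Watson}). Taking $u=N+1/2$, we get
\begin{equation}\label{sep}
\|\F[\zeta_1]-\F[\zeta_0]\|_\beta\ge\exp\{-(1+o(1))N^\beta\}.
\end{equation}

\textbf{4.} It remains to compare $f_0$ and $f_1$. Since $L_N$ is orthogonal to all polynomials of lower degree, Taylor's formula shows that $\Delta=K_1-K_0$ satisfies
\[
|\Delta(z)|\le2e^{|\Re z|}|z|^{N+2}/N!.
\]
Let $t_N=6\log N$, $|t|\le t_N$ and $x=K_0'(t)$. We apply \eqref{inv} to both densities and the lower bound of Lemma~\ref{lem2}(ii) to $f_0$. Since $|e^{K_1}-e^{K_0}|\le|\Delta|\max(|e^{K_0}|,|e^{K_1}|)$, we obtain
\begin{align}
\Bigl|\frac{f_1(x)}{f_0(x)}-1\Bigr|&\le\sqrt{K_0''(t)}\ e^{|\Delta(t)|}\int|\Delta(t+\i y)|\,e^{-D_t^{\rho+b\omega}(y)}dy\notag\\
&\le N^{-N+o(N)}\int(t_N+|y|)^{N+2}e^{-D_t^{\rho+b\omega}(y)}dy.\label{ratio}
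\end{align}

We claim that the last integral is at most $N^{N/k+o(N)}$. By \eqref{Dc}, the sets $|y|\le4kt_N$ and $|y|\ge N$ contribute $N^{o(N)}$. On the remaining set we have $D_t^{\rho+b\omega}(y)\ge c_k|y|^k$ with $c_k>0$. For $k=2$ this is contained in \eqref{Dc}. In case (ii), the number $z=t+\i y$ satisfies $|\arg z^k|\le1/4$ and $(\sinh(hz)/h)^k=z^k(1+o(1))$. Since also $|t|\le|y|/16$, we get $D_t^\rho(y)\ge|y|^k/(2k^{2k})$ for large $N$. The claim follows from
\[
\sup_{y>0}(2y)^{N+2}e^{-c_ky^k}\le(C_kN)^{(N+2)/k}.
\]

Since $K_0''(t)\ge v^\omega(t)\ge e^{|t|/2}/2$, the points $K_0'(t)$ with $|t|\le t_N$ cover $[-N^2,N^2]$. By Lemma~\ref{lem1}(ii) and Markov's inequality, both laws give mass at most $Ce^{-N^2}$ to the complement of this interval. Hence \eqref{ratio} yields
\[
\int\bigl(\sqrt{f_1}-\sqrt{f_0}\bigr)^2dx\le N^{-2(1-1/k)N+o(N)}+Ce^{-N^2}.
\]
For $N=\lceil(1+\eps)\ell_n/(2-2/k)\rceil$ the right side is $o(1/n)$. So the total variation distance between the $n$-fold products tends to zero, and by \eqref{sep} the minimax error is at least
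\[
\exp\Bigl\{-(1+o(1))\Bigl(\frac{(1+\eps)\ell_n}{2-2/k}\Bigr)^\beta\Bigr\}.
\]
Letting $\eps\to0$ with $k=2$ proves (i). Letting $\eps\to0$ and $k\to\infty$ proves (ii). \qed

\end{document}
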